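\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\QED}{\hfill{\bf Q.E.D.}\medskip}

\title{On Matching the Best Preconditioner for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods are meant to discover a suitable learning rate for every direction. For non-convex problems they are now known to converge, but each guarantee is tied to a geometry fixed in advance. To our knowledge, it has been open whether any algorithm can match the \emph{best} preconditioner without an exponentially large search.

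We show that this is possible. One algorithm, using only stochastic gradients, attains the rate of preconditioned SGD for all preconditioning matrices at once, up to a logarithmic factor and a polynomial burn-in that does not depend on the accuracy. It also matches steepest descent in the best of $M$ arbitrary norms, with a burn-in proportional to $\log M$. The main tool is a Gaussian rule for merging proposed steps, which takes the place of Jensen's inequality. The burn-in is polynomial in the range $K$ of the candidate learning rates, and we prove that no gradient-only method can avoid this. With exact loss values, a second algorithm reduces the dependence on $K$ to polylogarithmic.
\end{abstract}

\section{Introduction}

Many training algorithms have the form $x_{t+1}=x_t-P_tm_t$, where $m_t$ estimates the gradient and $P_t$ is a matrix of learning rates. This matrix is scalar for SGD. It is diagonal for AdaGrad \cite{duchi}, Adam \cite{kingma} and AMSGrad \cite{reddi}, and a Kronecker product for Shampoo \cite{gupta}. The purpose of adapting $P_t$ is to do as well as someone who knew the right matrix from the start.

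Chen, Liu, Sun and Hong \cite{chen} proved an $O(\log T/\sqrt T)$ rate for a class of Adam-type algorithms on non-convex problems. They left open how to quantify the benefit of adaptivity. Later work established convergence of unmodified Adam \cite{zhang,wang} and found regimes in which AdaGrad and Adam have better bounds than SGD \cite{jiang,liu,xie}. These bounds measure the gradient in one prescribed norm, usually $\ell_1$. They do not compare the method with the best fixed matrix.

That comparison is easy to state. Let $\Delta=f(x_1)-\inf f$, and suppose that $|v^\top\nabla^2f(x)v|\le v^\top P^{-1}v$ for all $x,v$. Then the iteration $x_{t+1}=x_t-P\nabla f(x_t)$ reaches $\nabla f^\top P\nabla f\le\eps^2$ within $O(\Delta/\eps^2)$ steps. This bound is invariant under linear changes of variables. Now suppose that we only know the eigenvalues of $P$ to lie in an interval whose endpoints have ratio $K$. A safe scalar stepsize multiplies the bound by $K$. A grid search needs about $(\log K)^d$ runs in dimension $d$, even for diagonal $P$. Methods that compete with the best matrix exist for convex objectives \cite{kunstner,gao}, but those guarantees rely on convexity.

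\paragraph{Contributions}
We show that ignorance of the geometry costs only logarithmic factors in the leading term. Table \ref{tab} summarizes the results.

\smallskip
\noindent$\bullet$ {\bf (Generality)} Given a family of update rules, which may include Adam-type rules, we build one algorithm that nearly satisfies the descent inequality of every rule in the family (Theorem \ref{thm:main}). There are two main applications.
\begin{itemize}
\item {\bf (All matrices)} The algorithm matches SGD with every preconditioner in the given range, diagonal or not. In the $\ell_1$ criterion, its asymptotic sample bound can be smaller than the bounds of both AdaGrad and tuned SGD by a factor of order $d^2$, up to logarithms.
\item {\bf (Arbitrary norms)} It matches steepest descent in the best of $M$ norms at an additive cost proportional to $\log M$.
\end{itemize}

\noindent$\bullet$ {\bf (Tightness)} Every gradient-only method can need $\Omega(\min\{\sqrt K,\exp(d/16)\})$ queries on problems that the right diagonal matrix solves in $O(1)$ steps (Theorem \ref{thm:lower}). This covers the whole Adam-type class.

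\smallskip
\noindent$\bullet$ {\bf (Loss values)} With exact function values, the additive cost is polynomial in $d$ and $\log K$ (Theorem \ref{thm:values}). For this task the two oracles are therefore exponentially separated.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The number $y$ clipped to $[-a,a]$ is $[y]_a$, and $y^-=\max\{-y,0\}$. The letter $c$ denotes absolute constants that may change from line to line.

\section{Preliminaries and Gaussian Aggregation}

We minimize a smooth function $f:\R^d\to\R$ that need not be convex. We know an upper bound $L$ on $\|\nabla^2f\|$, which may be very loose, and a range $K\ge1$. The curvature of $f$ in direction $v$ is
\[
\kappa(v)=\sup_x|v^\top\nabla^2f(x)v|.
\]
The algorithms do not know $\kappa$. We use two benchmarks.

\begin{itemize}
\item A pair of symmetric matrices $(D,P)$ is \emph{admissible} if $(L/K)I\preceq D\preceq P^{-1}\preceq LI$ and $\kappa(v)\le\|v\|_D^2$ for all $v$. We call $P$ admissible if $(P^{-1},P)$ is. Suppose the noise $\zeta$ of one gradient sample satisfies $\E\|P\zeta\|_D^2\le\nu^2$. The standard analysis \cite{ghadimi} of SGD with preconditioner $P$ and batch size $b$ gives
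\begin{equation}\label{eq:sgd}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_P^2\le\frac{2\Delta}T+\frac{\nu^2}b .
\end{equation}
\item A \emph{dictionary} is a set of norms $\|\cdot\|_\theta$ with $(L/K)\|v\|^2\le\|v\|_\theta^2\le L\|v\|^2$. The dual norms are $\|\cdot\|_{\theta,*}$. A norm is \emph{admissible} if $\kappa(v)\le\|v\|_\theta^2$ for all $v$. Steepest descent in such a norm reaches $\|\nabla f\|_{\theta,*}\le\eps$ in $O(\Delta/\eps^2)$ steps.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Oracle calls needed to reach $\|\nabla f\|_P=O(\eps)$, up to constants. Here $b=1+\nu^2/\eps^2$, and $n$ is of order $d$ plus logarithmic terms. The lower bounds have $\Delta/\eps^2=O(1)$ and $b=O(1)$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Oracle & $P$ known & $P$ unknown: upper bound & lower bound\\\hline
stochastic gradients & $b\Delta/\eps^2$ & $b\,(\log(2dK)\,\Delta/\eps^2+\poly(d,K))$ & $\min\{K,\exp(d/16)\}$\\\hline
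exact gradients & $\Delta/\eps^2$ & $\log(2dK)\,\Delta/\eps^2+\poly(d,K)$ & $\min\{\sqrt K,\exp(d/16)\}$\\\hline
exact gradients and values & $\Delta/\eps^2$ & $\log^2(n)\,\Delta/\eps^2+\poly(n)$ & see Section \ref{sec:values}\\\hline
\end{tabular}
\end{table}

Our first algorithm combines a family of \emph{rules}. In round $t$, rule $\theta$ proposes a step $v_t(\theta)$ with $\|v_t(\theta)\|\le\rho$. The step may depend on the whole history, including a fresh noisy gradient $g_t$ at $x_t$. An example is the Adam-type step $-\alpha_tm_t/\sqrt{\hat v_t}$ under the bounded-step condition of \cite{chen}. We allow two kinds of family. Each has a complexity $\omega$ and a \emph{state} kept by the algorithm.

\begin{itemize}
\item {\bf Finite.} There are $M$ rules and $\omega=1+\log M$. The state is a distribution $\mu_t$ on the rules, initially uniform. Put $\bar v_t=\E_{\theta\sim\mu_t}v_t(\theta)$ and $C_t=\E_{\theta\sim\mu_t}v_t(\theta)v_t(\theta)^\top$.
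\item {\bf Linear.} Here $v_t(\theta)=A_t\theta$ with $\|\theta\|\le1$ and $\|A_t\|\le\rho$, and $\omega=1$. The state $(\theta_t,X_t)$ starts at $(0,0)$ and lies in the convex set $\mathcal X=\{(\theta,X):X\succeq\theta\theta^\top,\ \tr X\le1\}$. Put $\bar v_t=A_t\theta_t$ and $C_t=A_tX_tA_t^\top$.
\end{itemize}
In both cases $(\bar v_t,C_t)$ is linear in the state, $C_t\succeq\bar v_t\bar v_t^\top$, and $\tr C_t\le\rho^2$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\smallskip
\centerline{\bf Algorithm 1. Gaussian Aggregation}
\smallskip
{\bf S0.} Choose $\gamma\in(0,1/3]$. Set $\Lambda=4\log(1/\gamma)$, $\lambda=\sqrt\Lambda$ and $\eta=\gamma^2/(\Lambda^3d^2L\rho^2)$.

For $t=1,\dots,T$, do

\quad{\bf S1.} Query $g_t$ at $x_t$. Set $S_t=\lambda(C_t+\gamma\rho^2I/d)^{1/2}$ and $q_t=\lambda S_t^{-1}\bar v_t$.

\quad{\bf S2.} Draw $z\sim N(0,I)$. Let $u_t=S_tz$ with probability $\frac12(1+[\langle q_t,z\rangle/\lambda]_1)$, and $u_t=-S_tz$ otherwise.

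\quad{\bf S3.} Draw $r\in[\gamma,1]$ with density proportional to $1/r$. Query $g_t'$ at $x_t$ and $g_t''$ at $x_t+rS_tz$. Set
\[
\hat H_t=\log(1/\gamma)\,(g_t''-g_t')\big((r+\langle q_t,z\rangle/\lambda)z-q_t/\lambda\big)^\top S_t^{-1}.
\]
\quad{\bf S4.} $x_{t+1}=x_t+u_t-\gamma g_t'/L$.

\quad{\bf S5.} Update the state with rate $\eta$ on the linear loss $\ell_t(v,C)=\langle g_t',v\rangle+\Lambda\tr(C\hat H_t)$. Use exponential weights for a finite family and a projected gradient step for a linear one.

End
\smallskip
\end{minipage}}
\end{center}

\section{Convergence Analysis for Gaussian Aggregation}

The difficulty is that the two obvious ways of combining rules both fail. Following one sampled rule tells us only about that rule, so exponentially many trials may be needed. Following the average step is unsafe when $f$ is non-convex. For example, if the Hessian is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the two coordinate directions have zero curvature and their average does not.

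\medskip
\noindent{\bf Assumptions}

A1: $f$ is twice continuously differentiable, $\|\nabla^2f\|\le L$, and $\Delta=f(x_1)-\inf f<\infty$.

A2: A query at $x$ returns $\nabla f(x)+\zeta$. Given the past, $\E\zeta=0$ and $\E\|\zeta\|^2\le s^2$.

\medskip
A query may be a minibatch average. All noise bounds below are conditional on the past, and gradients need not be bounded.

\begin{theorem}\label{thm:main}
Suppose that A1 and A2 hold and $T\ge\omega d^2\Lambda^2/\gamma^3$. Then for every rule $\theta$ in the family, Algorithm 1 yields
\begin{equation}\label{eq:main}
\sum_{t=1}^T\E\Big[-\langle\nabla f(x_t),v_t(\theta)\rangle-\Lambda\,\kappa(v_t(\theta))\Big]\le\Delta+c\,\gamma T\Big(\Lambda L\rho^2+\frac{s^2}L\Big).
\end{equation}
\end{theorem}
\noindent{\bf Proof}: See Appendix \ref{app:main}.\hfill$\blacksquare$

\subsection{Explanation of the bound}

A rule that runs alone satisfies $\sum_t\E[-\langle\nabla f(x_t),v_t\rangle-\frac12\kappa(v_t)]\le\Delta$. Theorem \ref{thm:main} gives this inequality for all rules along one trajectory, with $\Lambda$ in place of $\frac12$ and an error term. Each rule is charged for its \emph{own} curvature. The crude constant $L$ appears only in the error term, which has the factor $\gamma$. Making $\gamma$ small increases $\Lambda$ only logarithmically.

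The reason is the law of $u_t$. It is a centered Gaussian, tilted by an almost linear density so that its mean is almost $\bar v_t$. We show that, up to a small error,
\[
\E f(x_t+u_t)-f(x_t)=\langle\nabla f(x_t),\bar v_t\rangle+\Lambda\tr(C_tH_t),
\]
where $H_t$ is a signed average of Hessians of total weight at most one. For a finite family, the right side is the $\mu_t$-average of $\langle\nabla f(x_t),v\rangle+\Lambda v^\top H_tv$ over the proposals $v$. It contains no cross terms between different rules. Moreover, $\hat H_t$ is an unbiased estimate of $H_t$, so two queries score all rules at once.

\subsection{Tightness of the burn-in}

The applications below take $1/\gamma$ polynomial in $K$, so the condition on $T$ is also polynomial in $K$. Some cost of this kind is necessary. In the next theorem, any point that the algorithm outputs counts as a query.

\begin{theorem}\label{thm:lower}
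Let $d$ be even and $L=K\ge16$. Fix a randomized algorithm that makes $T$ queries to one of the oracles below. There are a function satisfying A1 with $\Delta\le2d$ and a diagonal admissible $P$ such that every query point has $\|\nabla f\|_P^2\ge d/8$ with the stated probability.
\begin{enumerate}
\item[(a)] For exact gradients, the probability is at least $1-T(4/\sqrt K+\exp(-d/16))$.
\item[(b)] For a suitable unbiased stochastic oracle with $\E\|\zeta\|_P^2\le2d$, it is at least $1-T(1/K+\exp(-d/16))$. This holds even if each query reveals the entire sampled loss function.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof}: See Appendix \ref{app:lower}.\hfill$\blacksquare$

\medskip
By \eqref{eq:sgd}, a method that knows $P$ gets below $d/8$ with $O(1)$ queries in both cases.

\subsection{Convergence with the best preconditioner and the best norm}

For preconditioners we use the rules
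\[
v_t(P)=-\frac1{4\Lambda}\min\{1,\tau/\|g_t\|\}\,Pg_t,\qquad\tau=24K^{3/2}\sqrt L\,\eps .
\]
They form a linear family in $\theta=LP/(K\sqrt d)$, with the Frobenius norm on $\theta$ and $\rho=6\sqrt d\,K^{5/2}\eps/(\Lambda\sqrt L)$. The projection in S5 is a semidefinite program of size $\poly(d)$.

\begin{corollary}\label{cor:matrix}
Under A1 and A2, run Algorithm 1 on these rules with $\gamma=1/(3dK^5)$ and $T\ge\max\{\Lambda\Delta/\eps^2,\ d^2\Lambda^2/\gamma^3\}$. Then for every admissible pair $(D,P)$ with $\E\|P\zeta\|_D^2\le\eps^2$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_P\le c\,\eps .
\]
\end{corollary}

For a dictionary of $M$ norms we use $v_t(\theta)=-(\eps/\Lambda)p_t(\theta)$, where $p_t(\theta)$ maximizes $\langle g_t,p\rangle$ over $\|p\|_\theta\le1$. Here $\rho=\eps\sqrt{K/L}/\Lambda$.

\begin{corollary}\label{cor:norm}
Under A1 and A2, run Algorithm 1 on these rules with $\gamma=1/(3K)$ and $T\ge\max\{\Lambda\Delta/\eps^2,\ 27d^2K^3\Lambda^2(1+\log M)\}$. Then for every admissible norm with $\E\|\zeta\|_{\theta,*}^2\le\eps^2$,
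\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_{\theta,*}\le c\,\eps .
\]
\end{corollary}
\noindent{\bf Proof}: See Appendix \ref{app:cor} for both corollaries.\hfill$\blacksquare$

\medskip
The dictionary may, for example, contain every assignment of a norm (Frobenius, entrywise maximum or spectral \cite{bernstein}) and a dyadic weight to each layer of a network. Then $\log M$ grows linearly with the number of layers. Corollary \ref{cor:norm} bounds queries only, and its computation is linear in $M$.

The batch size need not be known. Suppose we know $\Delta$ and have a budget of $N$ samples. Split it evenly among $J=\lceil\log_2N\rceil$ runs with $b=1,2,4,\dots$, using $T_b=\lfloor N/(3Jb)\rfloor$ rounds and $\eps_b^2=\Lambda\Delta/T_b$, and skip empty runs. Fix an admissible pair with $\nu>0$ as in \eqref{eq:sgd}. For large $N$, the least $b$ with $\nu^2/b\le\eps_b^2$ is of order $\nu\sqrt{N/(J\Lambda\Delta)}$, and its $T_b$ exceeds the burn-in. So for large $N$, with the minimum taken over all runs,
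\begin{equation}\label{eq:rate}
\min_t\E\|\nabla f(x_t)\|_P\le c\Big(\frac{\Delta\,\nu^2\log(2dK)\log N}N\Big)^{1/4}.
\end{equation}

This improves on existing bounds in a fixed criterion too. Let $D$ be diagonal, and let the noise in coordinate $i$ have variance at most $\sigma_i^2>0$. Choose $P_{ii}\propto(D_{ii}\sigma_i^2)^{-1/3}$, with $L$ and $K$ large enough that the pair is admissible. Since $\|g\|_1^2\le\tr(P^{-1})\|g\|_P^2$, \eqref{eq:rate} gives an $\ell_1$ rate of $(\Delta V/N)^{1/4}$ up to logarithms. The constants to compare are
\[
V=\Big(\sum_i(D_{ii}\sigma_i^2)^{1/3}\Big)^3,\qquad
V_{\rm AdaGrad}=\Big(\sum_iD_{ii}\Big)\Big(\sum_i\sigma_i\Big)^2,\qquad
V_{\rm SGD}=d^2\sum_iD_{ii}\sigma_i^2 .
\]
The second comes from \cite{jiang,liu}, and the third from \eqref{eq:sgd} with scalar $P$. By H\"older's inequality, $V$ is never larger than either. Now take $D_{11}=\sigma_2^2=1$ and all other $D_{ii},\sigma_i^2$ equal to $d^{-3}$. Then $V\le27/d^3$, while $V_{\rm SGD}\ge2/d$ and $V_{\rm AdaGrad}\ge1$. This is a comparison of upper bounds.

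\section{Convergence with Exact Loss Values}\label{sec:values}

Now let each query return $f(x)$ and $\nabla f(x)$ exactly. Assume that we know some $f_{\rm low}\le\inf f$, and put $\bar\Delta=f(x_1)-f_{\rm low}$. The dictionary is either finite, with $\omega=1+\log M$, or it consists of all norms $\|\cdot\|_{P^{-1}}$ with $I/L\preceq P\preceq KI/L$, with $\omega=1$.

\begin{theorem}\label{thm:values}
Suppose that A1 holds. Let $\eps>0$ and $\beta\in(0,1)$, and put
\[
n=\big\lceil c\,\big(d+\log(K\omega(2+\bar\Delta/\eps^2)/\beta)\big)\big\rceil .
\]
There is a randomized algorithm whose iterates have non-increasing values and whose expected number of queries is at most
\[
c\,\log^2(n)\,\frac\Delta{\eps^2}+\omega\,n^{c}.
\]
With probability at least $1-\beta$, it satisfies $\min_t\|\nabla f(x_t)\|_{\theta,*}\le\eps$ for all admissible norms of the dictionary simultaneously. For the dictionary of all matrices, it uses $\poly(n)$ real arithmetic operations per query.
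\end{theorem}

A consequence can be stated in terms of the loss alone.

\begin{corollary}\label{cor:pl}
Suppose also that some admissible norm satisfies the Polyak--\L ojasiewicz inequality $\|\nabla f(x)\|_{\theta,*}^2\ge2(f(x)-\inf f)/\chi$ for all $x$, where $\chi\ge1$. Let $0<\delta\le\bar\Delta/2$. Without knowing $\theta$ or $\chi$, one can reach $f(x)-\inf f\le\delta$ with probability at least $0.9$ within
\[
c\,(\chi\log^2n+\omega n^c)\log(\chi\bar\Delta/\delta)
\]
queries, where now $n=c\,(d+\log(K\omega\chi\bar\Delta/\delta))$.
\end{corollary}
\noindent{\bf Proof}: See Appendix \ref{app:values} for both statements.\hfill$\blacksquare$

\medskip
The leading term in Theorem \ref{thm:values} is optimal up to $\log^2n$. Even when the geometry is known, $\Omega(\eps^{-2})$ queries are needed, both in high dimension \cite{carmon} and in every fixed dimension $d\ge7$ \cite{fixed}. A polynomial dependence on $d$ is also unavoidable for the dictionary of all matrices. A strongly convex quadratic has $\chi=1$, and minimizing one to polynomial accuracy can take $\Omega(d)$ gradient queries \cite{braverman}.

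\section{Conclusion and Discussion}

An adaptive method can converge at the rate of the best preconditioner without convexity, up to logarithmic factors. The geometry is learned at an additive cost. In the worst case this cost is polynomial in $K$ for gradient oracles, and it is polylogarithmic in $K$ with exact loss values.

These are results about oracle complexity. They do not say that Adam itself has this property. The polynomials have large degrees, and we have run no experiments. The guarantees concern the average or the best iterate, and the best iterate may depend on the norm. It remains open to find the optimal degrees, to remove the logarithmic factors, and to treat diagonal preconditioners with $O(d)$ memory.

\section{Appendix}

\subsection{Related Work}

\emph{Adaptive gradient methods} have been analyzed without convexity in \cite{chen,zhang,wang,jiang,liu,xie}, and a framework covering matrix versions appears in \cite{gratton}. Tuning-free methods \cite{attia,khaled,zhao} match the best \emph{scalar} stepsize up to logarithms.

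\emph{Learned preconditioners} are the closest earlier work. For strongly convex functions, Kunstner et al.\ \cite{kunstner} use cutting planes to come within a factor $O(\sqrt d)$ of the best diagonal matrix. The idea of cutting in the space of preconditioners, used in Appendix \ref{app:values}, is theirs. Gao et al.\ \cite{gao} learn the matrix online and match the best one asymptotically for convex problems; see \cite{sosgm} for stochastic gradients. Zhuang et al.\ \cite{zhuang} learn stepsizes for non-convex problems from a quadratic surrogate built on a known smoothness constant. Our loss $\ell_t$ has a similar shape, but its curvature is measured. Other reductions from non-convex optimization to online learning appear in \cite{cutkosky,hu}.

\emph{The tools} have classical origins. Lemma \ref{lem:gauss} is a form of the heat equation, and its use was suggested by interior gradient estimates for Poisson's equation \cite{gt}. Gaussian smoothing and the resulting derivative estimates are standard \cite{nesterov}. Smoothing with the learner's current distribution comes from bandit convex optimization \cite{bubeck,lattimore}. Rounding a semidefinite relaxation by a Gaussian goes back to \cite{gw}. Our lower bound hides an increase of $f$ from a gradient oracle as in \cite{chewi}, and uses rare samples as in \cite{arjevani,attia,khaled}.

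\subsection{Convergence proof for Gaussian Aggregation (Algorithm 1)}\label{app:main}

\subsubsection{Proof of Auxiliary Lemmas}

Let $\|q\|\le1$ and $\lambda\ge2$, and let $z\sim N(0,I)$ have density $\phi$. For $r>0$ put
\[
w_r(z)=r+\langle q,z\rangle/\lambda,\qquad J_r(z)=w_r(z)(zz^\top-I)-(qz^\top+zq^\top)/\lambda .
\]
Note that $\int_0^1\E|w_r|\,dr\le\frac12+\frac1\lambda\le1$. For a continuous $F$ of polynomial growth, define
\[
\Phi_F(r)=r^{-1}\E[w_r(z)F(rz)],\qquad\Psi_F(r)=r^{-2}\E[F(rz)J_r(z)].
\]

\begin{lemma}\label{lem:gauss}
(a) $\Phi_F'(r)=\tr\Psi_F(r)$.

(b) Let $F$ be $C^2$ with bounded Hessian. Let $e$ be a unit vector and $z_\perp$ the part of $z$ orthogonal to $e$. Then
\[
\E[F(rz)\,e^\top J_r(z)e\mid z_\perp]=r^2\,\E[w_r(z)\,e^\top\nabla^2F(rz)e\mid z_\perp].
\]
In particular $\Psi_F(r)=\E[w_r(z)\nabla^2F(rz)]$. If $F(0)=0$, then $\Phi_F(0+)=\langle q,\nabla F(0)\rangle/\lambda$.

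(c) $\big|\Phi_F(1)-\E[(1+[\langle q,z\rangle/\lambda]_1)F(z)]\big|\le\lambda^{-1}\exp(-\lambda^2/4)\,(\E F(z)^2)^{1/2}$.
\end{lemma}

\noindent{\bf Proof.} (a) Substituting $u=rz$ gives
\[
\Phi_F(r)=\int\Big(1+\frac{\langle q,u\rangle}{\lambda r^2}\Big)F(u)\,r^{-d}\phi(u/r)\,du .
\]
Differentiating under the integral gives $r^{-2}\E[F(rz)(w_r(z)(\|z\|^2-d)-2\langle q,z\rangle/\lambda)]$. This equals $\tr\Psi_F(r)$.

(b) We have $J_r\phi=\nabla^2(w_r\phi)$. Integrate by parts twice along $e$. The limit follows from $F(rz)=r\langle\nabla F(0),z\rangle+O(r^2\|z\|^2)$.

(c) For a standard normal $\xi$ with density $\phi_1$,
\[
\E\max\{|\xi|-\lambda,0\}^2=2\int_0^\infty y^2\phi_1(\lambda+y)\,dy\le\exp(-\lambda^2/2).
\]
The variance of $\langle q,z\rangle$ is at most one, so the claim follows by Cauchy--Schwarz. \QED

Write $h_t=\nabla f(x_t)$ and $E_0=\Lambda L\rho^2+s^2/L$. Let $\E_t$ denote expectation given everything up to the end of S1 in round $t$. Since $C_t\succeq\bar v_t\bar v_t^\top$, we have $\|q_t\|\le1$. Also
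\begin{equation}\label{eq:S}
\tr S_t^2\le2\Lambda\rho^2,\qquad\|S_t^{-1}\|^2\le d/(\Lambda\gamma\rho^2).
\end{equation}
Taking $q=q_t$, define
\[
H_t=\int_\gamma^1\E_t[w_r(z)\nabla^2f(x_t+rS_tz)]\,dr .
\]
Then $|v^\top H_tv|\le\kappa(v)$ for every $v$, and $\|H_t\|\le L$.

\begin{lemma}\label{lem:step}
$\displaystyle \E_tf(x_{t+1})-f(x_t)\le\langle h_t,\bar v_t\rangle+\Lambda\tr(C_tH_t)-\frac{3\gamma}{8L}\|h_t\|^2+7\gamma E_0$.
\end{lemma}

\noindent{\bf Proof.} Drop the index $t$ and let $F(y)=f(x+Sy)-f(x)$. Clipping is an odd function, so $S^{-1}u$ has density $(1+[\langle q,z\rangle/\lambda]_1)\phi(z)$. By \eqref{eq:S} and $\E\|Sz\|^4\le3(\tr S^2)^2$,
\[
(\E F(z)^2)^{1/2}\le\sqrt2\lambda\rho\|h\|+\sqrt3\Lambda L\rho^2 .
\]
Since $\exp(-\lambda^2/4)=\gamma$ and $\lambda\ge2$, Lemma \ref{lem:gauss}(c) gives
\[
\E_tf(x+u)-f(x)\le\Phi_F(1)+\frac\gamma{8L}\|h\|^2+2\gamma\Lambda L\rho^2 .
\]
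We have $\langle q,Sh\rangle/\lambda=\langle h,\bar v\rangle$. So parts (a) and (b) give
\[
\Phi_F(1)=\langle h,\bar v\rangle+\int_0^1\E_t\big[w_r(z)\tr(S^2\nabla^2f(x+rSz))\big]dr .
\]
The integral over $[0,\gamma]$ is at most $2\gamma\Lambda L\rho^2$. The integral over $[\gamma,1]$ equals $\tr(S^2H)\le\Lambda\tr(CH)+\gamma\Lambda L\rho^2$.

Finally, $g'$ is unbiased given $u$, and $\|\nabla f(x+u)-h\|\le L\|u\|$. Hence
\begin{align*}
\E_t[f(x+u-\gamma g'/L)-f(x+u)]&\le-\frac\gamma L\|h\|^2+\gamma\|h\|\,\E_t\|u\|+\frac{\gamma^2}{2L}(\|h\|^2+s^2)\\
&\le-\frac\gamma{2L}\|h\|^2+2\gamma\Lambda L\rho^2+\frac{\gamma s^2}L .
\end{align*}
Adding these bounds proves the lemma. \QED

\begin{lemma}\label{lem:est}
We have $\E_t\hat H_t=H_t$. The quantity $B_t=\rho\|g_t'\|+\Lambda\rho^2\|\hat H_t\|_F$ satisfies
\[
\frac\eta2\,\E_tB_t^2\le\frac\gamma{8L}\|h_t\|^2+c\gamma E_0 .
\]
\end{lemma}

\noindent{\bf Proof.} Fix $r$ and let $\psi(z)=\nabla f(x+rSz)-h$. This is the mean of $g''-g'$ given $r$ and $z$. Gaussian integration by parts gives
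\[
\E\big[\psi(z)(w_r(z)z-q/\lambda)^\top\big]=r\,\E[w_r(z)\nabla^2f(x+rSz)]\,S .
\]
The density of $r$ is $1/(r\log(1/\gamma))$, so $\E_t\hat H=H$.

Given $r$ and $z$, we have $\E\|g''-g'\|^2\le L^2\|Sz\|^2+2s^2$. Also $\E\|w_rz-q/\lambda\|^4\le cd^2$. Cauchy--Schwarz and \eqref{eq:S} give
\[
\E_t\|\hat H\|_F^2\le c\Lambda^2\cdot dLE_0\cdot\frac d{\Lambda\gamma\rho^2}.
\]
Therefore $\E_tB^2\le2\rho^2\|h\|^2+c\Lambda^3d^2L\rho^2E_0/\gamma$. Multiply by $\eta/2$. \QED

\subsubsection{Proof of Theorem \ref{thm:main}}

We use two standard regret bounds for linear losses. Exponential weights on $M$ experts with losses in $[-B_t,B_t]$ has regret at most $(\log M)/\eta+\frac\eta2\sum_tB_t^2$ \cite{cbl}. Projected gradient descent with gradients of norm at most $B_t$ has regret at most $R^2/(2\eta)+\frac\eta2\sum_tB_t^2$ against a point at distance $R$ from the start \cite{zinkevich}.

In the finite case, the loss of each rule is at most $B_t$ in absolute value. In the linear case, the gradient of the loss with respect to the state has norm at most $\|A_t^\top g_t'\|+\Lambda\|A_t^\top\hat H_tA_t\|_F\le B_t$, and the comparator $(\theta,\theta\theta^\top)$ has $R^2\le2$. So in both cases, on every sample path,
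\[
\sum_t\ell_t(\bar v_t,C_t)\le\sum_t\ell_t\big(v_t(\theta),v_t(\theta)v_t(\theta)^\top\big)+\frac\omega\eta+\frac\eta2\sum_tB_t^2 .
\]
The proposals and the state are fixed at the end of S1. Lemma \ref{lem:est} therefore gives
\begin{align*}
\E_t\ell_t(\bar v_t,C_t)&=\langle h_t,\bar v_t\rangle+\Lambda\tr(C_tH_t),\\
\E_t\ell_t\big(v_t(\theta),v_t(\theta)v_t(\theta)^\top\big)&\le\langle h_t,v_t(\theta)\rangle+\Lambda\kappa(v_t(\theta)).
\end{align*}
All iterates have finite second moments, so we may take expectations. Sum Lemma \ref{lem:step} over $t$ and insert the regret bound. By Lemma \ref{lem:est}, the total coefficient of $\|h_t\|^2$ is negative, so those terms can be dropped. We obtain
\[
-\Delta\le\sum_t\E\big[\langle h_t,v_t(\theta)\rangle+\Lambda\kappa(v_t(\theta))\big]+\frac\omega\eta+c\gamma TE_0 .
\]
The condition on $T$ gives $\omega/\eta\le\gamma T\Lambda L\rho^2$, which proves \eqref{eq:main}. \QED

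\subsubsection{Proof of Corollaries \ref{cor:matrix} and \ref{cor:norm}}\label{app:cor}

{\bf Matrices.} Rescale $x$ so that $L=1$. Then $I\preceq P\preceq KI$. Since $\|P\zeta\|_D^2\ge\|\zeta\|^2/K$, we may take $s^2=K\eps^2$. Write $g_t=g=h+\zeta$ and $k=\min\{1,\tau/\|g\|\}$. The summand in \eqref{eq:main}, multiplied by $4\Lambda$, is at least
\[
Y=k\langle h,Pg\rangle-\tfrac14k^2\|Pg\|_D^2 .
\]
We claim that, given the past before $g$ is drawn,
\begin{equation}\label{eq:Y}
\E Y\ge\eps\|h\|_P-\eps^2 .
\end{equation}

Suppose first that $\|h\|\le\tau/2$. Then $(1-k)\|g\|\le\max\{\|\zeta\|-\tau/2,0\}\le\|\zeta\|^2/(2\tau)$. It follows that
\[
\E[k\langle h,Pg\rangle]\ge\|h\|_P^2-\|h\|_P\sqrt K\,s^2/(2\tau)\ge\|h\|_P^2-\tfrac12\eps\|h\|_P .
\]
Also $\E\|Pg\|_D^2\le\|h\|_P^2+\eps^2$, because $PDP\preceq P$. Thus $\E Y\ge\frac34\|h\|_P^2-\frac12\eps\|h\|_P-\frac14\eps^2$. This exceeds the right side of \eqref{eq:Y} by $\frac34(\|h\|_P-\eps)^2$.

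Suppose next that $\|h\|>\tau/2$, so that $\|h\|_P\ge12K\eps$. Put $a=\|g\|_P$, $\delta=\|\zeta\|_P$ and $\tau'=4K\eps\le\tau$. We have $\E\delta^2\le K^2\eps^2$ and $\min\{a,\tau'\}\le ka\le a$. Then
\[
Y\ge ka\,(\tfrac34a-\delta)\ge\tau'(\tfrac34a-\delta)-\tau'^2-\delta^2 .
\]
To check the second inequality, note that if $\frac34a<\delta$, the middle term is at least $-\delta^2/3$. Otherwise it is nonnegative, and it is at least $\tau'(\frac34a-\delta)$ when $a\ge\tau'$. Using $a\ge\|h\|_P-\delta$, we get $\E Y\ge3K\eps\|h\|_P-24K^2\eps^2\ge\eps\|h\|_P$. This proves \eqref{eq:Y}.

Theorem \ref{thm:main} now gives
\[
\frac1T\sum_t\E\|h_t\|_P\le\eps+\frac{4\Lambda\Delta}{T\eps}+c\gamma\,(dK^5+\Lambda K)\,\eps\le c\,\eps .
\]

\noindent{\bf Norms.} We have $\langle h_t,p_t(\theta)\rangle\ge\|h_t\|_{\theta,*}-2\|\zeta\|_{\theta,*}$ and $\kappa(v_t(\theta))\le\eps^2/\Lambda^2$. Since $\|\zeta\|_{\theta,*}^2\ge\|\zeta\|^2/L$, we may take $s^2=L\eps^2$. Multiplying \eqref{eq:main} by $\Lambda/(T\eps)$ gives
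\[
\frac1T\sum_t\E\|h_t\|_{\theta,*}\le3\eps+\frac{\Lambda\Delta}{T\eps}+c\gamma(K+\Lambda)\eps\le c\,\eps .
\]
This completes both proofs. \QED

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\bar x$ be the mean of the coordinates of $x$, and put
\[
F(x)=-\sum_ix_i+\sum_i\Big(\sqrt{1+(x_i-\bar x)^2}-1\Big).
\]
Then $0\preceq\nabla^2F\preceq I$. At every point, the partial derivatives of $F$ sum to $-d$ and lie in an interval of length $2$.

Let $U$ be a uniformly random set of $d/2$ coordinates. Let $P$ be diagonal, equal to $1$ on $U$ and $1/K$ elsewhere. Define
\[
f(x)=F(x)+d\,\varphi(y(x)),\qquad y(x)=\frac2d\sum_{j\notin U}x_j,
\]
where $\varphi$ will satisfy $\varphi(0)=0$, $|\varphi(y)-y|\le1$ and $|\varphi''|\le\pi K/8$.

The Hessian of the second term is supported outside $U$ and has norm at most $\pi K/4\le K-1$. So $P$ is admissible and $\|\nabla^2f\|\le L$. Next, $d\,y(x)-\sum_ix_i=\sum_i\pm(x_i-\bar x)$, with half of the signs of each kind. Since $\sqrt{1+t^2}\ge|t|$, we get $f\ge-2d$. Take the starting point to be $0$, where $f=0$. Then $\Delta\le2d$.

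Fix $x$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives
\[
\Pr\Big[\sum_{i\in U}\partial_iF(x)>-d/4\Big]\le\exp\Big(-\frac{2(d/4)^2}{(d/2)\,2^2}\Big)=\exp(-d/16).
\]
We have $\partial_if=\partial_iF$ for $i\in U$. So outside this event, Cauchy--Schwarz gives $\|\nabla f(x)\|_P^2\ge d/8$.

Now run the algorithm on $F$. Its queries are independent of the random choices that define $f$. It remains to bound the chance that the run on $f$ differs from this run.

(a) Let $\tau=4/\sqrt K$ and let $\alpha$ be uniform on $[0,1]$. Let $\varphi'$ have period one, equal $\tau^{-1}(1-\cos(2\pi(y-\alpha)/\tau))$ on $[\alpha,\alpha+\tau]$, and vanish on the rest of the period. With $\varphi(0)=0$, this $\varphi$ is $C^2$ and has the required properties. At a fixed point, $\nabla f\ne\nabla F$ with probability at most $\tau$.

(b) Let $\varphi(y)=y$. A sample is the function $F(x)+K\xi d\,y(x)$, where $\xi$ is Bernoulli with mean $1/K$. It is unbiased, and $\E\|\zeta\|_P^2=2d(K-1)/K\le2d$. It differs from $F$ with probability $1/K$.

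A union bound over the $T$ queries proves both claims on average over $U$ and $\alpha$. Hence they hold for some fixed choice. \QED

\subsection{Convergence proof with exact loss values}\label{app:values}

\subsubsection{Descent or certificate}

Let $C\succ0$. A symmetric matrix $H$ with $\tr(CH)\ge2$ is a \emph{certificate against $C$}. It is \emph{valid} if $v^\top Hv\le\kappa(v)$ for all $v$.

\begin{lemma}\label{lem:alt}
Let $n\ge d$ exceed an absolute constant, and let $\lambda=40\sqrt{\log n}$. Suppose that
\[
\|\nabla f(x)\|_C\ge\eps,\qquad L\|C\|\le2^n,\qquad f(x)-f_{\rm low}\le2^n\eps^2 .
\]
Algorithm 2 makes a number $Q\le n^{42}$ of queries and then does one of three things.
\begin{enumerate}
\item[(i)] It returns $x'$ with $f(x')\le f(x)-Q\eps^2/(8\lambda^4)$.
\item[(ii)] It returns a certificate against $C$.
\item[(iii)] It fails.
\end{enumerate}
It fails with probability at most $n^{-42}$. It returns an invalid certificate with probability at most $\exp(-2n)$.
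\end{lemma}

The algorithm works in stages. Each stage has a base point $y$, and the first has $y=x$. Put $R=1/(4\lambda)$, $G=n^{15}$ and $a=\|\nabla f(y)\|_C$. Define
\[
F(u)=\frac{f(y+RaC^{1/2}u)-f(y)}{Ra^2},\qquad\tilde F(u)=[F(u)]_{G\|u\|},\qquad q=-\nabla F(0).
\]
Then $F(0)=0$, $\|q\|=1$, $\|\nabla^2F\|\le2^n$, and $|e^\top\nabla^2F\,e|\le R\kappa(C^{1/2}e)$ for every $e$. We identify $u$ with the point $y+RaC^{1/2}u$. Let $r$ have density $1/(rn\log4)$ on $[4^{-n},1]$, independently of $z\sim N(0,I)$. In the notation of Lemma \ref{lem:gauss}, set
\[
\bar W=\int_{4^{-n}}^1\Psi_{\tilde F}(r)\,dr=(n\log4)\,\E\big[r^{-1}\tilde F(rz)J_r(z)\big].
\]

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\smallskip
\centerline{\bf Algorithm 2. Descent or Certificate (one stage)}
\smallskip
{\bf S0.} If $a^2\ge4(f(y)-f_{\rm low})$, return $H=2\nabla f(y)\nabla f(y)^\top/a^2$.

{\bf S1.} For $i=1,\dots,n^{29}$, draw $z$. If $F(z)\le-i/\lambda^3$, return the point $z$.

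{\bf S2.} Draw $n^{29}$ pairs $(r,z)$. Suppose that one has $\|z\|\le n$ and $|F(u)|>G\|u\|$, where $u=rz$. Bisect $[0,1]$ a total of $2n$ times, keeping endpoints $t_1<t_2$ with $|F(t_1u)|\le Gt_1\|u\|$ and $|F(t_2u)|>Gt_2\|u\|$. Then start a new stage at the point $t_1u$.

{\bf S3.} If no such pair is found, compute a symmetric estimate $\hat W$ of $\bar W$, entrywise by the median of means of $cn^{40}$ samples. Put $W=\hat W-2n^{-2}I$. If $\tr W\ge2R$, return $H=C^{-1/2}WC^{-1/2}/R$. Otherwise fail.
\smallskip
\end{minipage}}
\end{center}

\noindent{\bf Proof.} [Proof of Lemma \ref{lem:alt}] We proceed in five steps.

\emph{Step 1: changes of base point.} After the bisection, $|F(t_2u)-F(t_1u)|>G(t_2-t_1)\|u\|$ and $(t_2-t_1)\|u\|\le n4^{-n}$. The bound on $\nabla^2F$ then gives $\|\nabla F(t_1u)\|\ge G/2$. Also $F(t_1u)\le Gn$. Index the stages by $j=0,1,\dots$. These two facts read
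\[
a_{j+1}\ge Ga_j/2,\qquad f(y_{j+1})-f(y_j)\le Ra_j^2Gn\le n^{-14}a_{j+1}^2 .
\]
Hence $f(y_j)\le f(x)+2n^{-14}a_j^2$. The test in S0 therefore succeeds once $a_j^2\ge8\cdot2^n\eps^2$. So there are at most $n$ stages, and $Q\le n^{42}$.

A certificate returned in S0 has $\tr(CH)=2$. It is valid, because minimizing the quadratic upper bound on $f$ along $v$ gives $\langle\nabla f(y),v\rangle^2\le2\kappa(v)(f(y)-f_{\rm low})$.

\emph{Step 2: a descent pays for its queries.} Success at trial $i$ of S1 lowers $f$ below $f(y_j)$ by at least $ia_j^2/(4\lambda^4)$. In stage $0$ we have $Q\le2i$, so (i) holds. In stage $j\ge1$, the net decrease from $f(x)$ is at least
\[
a_j^2/(8\lambda^4)\ge(G/2)^{2j}\eps^2/(8\lambda^4).
\]
Since $Q\le3(j+1)n^{29}\le(G/2)^{2j}$, (i) holds again.

\emph{Step 3: if descent is unlikely, the trace is large.} Suppose first that $\E\tilde F(z)^-\ge1/(8\lambda)$. Since $\tilde F^-\le\min\{F^-,G\|z\|\}$, the Gaussian tail bound gives
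\[
\sum_{i=1}^{n^{29}}\Pr[F(z)\le-i/\lambda^3]\ge\E\min\{\lambda^3\tilde F(z)^-,n^{29}\}-1\ge\lambda^2/8-2\ge100\log n .
\]
So in this case S1 succeeds except with probability $n^{-100}$.

Suppose instead that $\E\tilde F(z)^-<1/(8\lambda)$. The weight $1+[\,\cdot\,]_1$ lies in $[0,2]$, and $\E\tilde F(z)^2\le G^2d$. Lemma \ref{lem:gauss}(c) then gives $\Phi_{\tilde F}(1)\ge-1/(4\lambda)-1/n$.

Now take $r=4^{-n}$. Clipping is a contraction that fixes the value $-r\langle q,z\rangle$. So $|r^{-1}\tilde F(rz)+\langle q,z\rangle|\le2^{-n}\|z\|^2$, and hence $\Phi_{\tilde F}(4^{-n})\le-1/\lambda+1/n$. By Lemma \ref{lem:gauss}(a),
\begin{equation}\label{eq:trace}
\tr\bar W\ge\frac3{4\lambda}-\frac2n .
\end{equation}

\emph{Step 4: if clipping is rare, $\bar W$ respects the true curvature.} Let $\pi_r=\Pr_z[F(rz)\ne\tilde F(rz)]$ and $\bar\pi=\E_r\pi_r$. Suppose that $\bar\pi>n^{-27}$. Then each pair in S2 qualifies with probability at least $n^{-27}/2$. So the stage reaches S3 with probability at most $\exp(-n^2/2)$.

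Suppose instead that $\bar\pi\le n^{-27}$. We claim that every unit vector $e$ satisfies
\begin{equation}\label{eq:sound}
e^\top\bar We\le k+n^{-2},\qquad\text{where }k=R\kappa(C^{1/2}e).
\end{equation}
The variable $\jmath=e^\top J_r(z)e$ is a cubic polynomial in $\langle e,z\rangle$ and $\langle q,z\rangle$ with bounded coefficients. Its moments of each fixed order are thus bounded by absolute constants. As $|\tilde F(rz)|\le Gr\|z\|$, we get $e^\top\bar We\le cGn^{3/2}$. So in proving \eqref{eq:sound} we may assume $k\le cGn^{3/2}$.

Fix $r$ and write $z=z_\perp+te$. Call $z_\perp$ \emph{good} if the conditional probability of $F(rz)\ne\tilde F(rz)$ is at most $1/10$. By Markov's inequality, $z_\perp$ is bad with probability at most $10\pi_r$.

Each of the intervals $[-2,-1]$ and $[1,2]$ has Gaussian measure above $1/10$. So for good $z_\perp$, each contains a value of $t$ at which $|F(rz)|\le Gr(\|z_\perp\|+2)$. The second derivative of $t\mapsto F(rz)$ is bounded in absolute value by $kr^2$. Comparing with the affine interpolant through these two points gives, for all $t$,
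\[
|F(rz)|\le c\,rG\,(\|z_\perp\|+n^{3/2})(1+t^2)\qquad\text{if $z_\perp$ is good.}
\]
Now decompose
\[
\E[\tilde F\jmath]=\E[F\jmath\,1_{\rm good}]+\E[(\tilde F-F)\jmath\,1_{\rm good}]+\E[\tilde F\jmath\,1_{\rm bad}],
\]
where $F$ and $\tilde F$ are evaluated at $rz$. By Lemma \ref{lem:gauss}(b), the first term is at most $r^2k\,\E|w_r|$. The other two integrands have $L^4$ norm at most $crGn^{3/2}$, and each vanishes outside an event of probability at most $10\pi_r$. By H\"older's inequality they contribute at most $crGn^{3/2}\pi_r^{3/4}$. Divide by $r^2$, integrate over $r$, and apply Jensen's inequality:
\[
e^\top\bar We\le k+cGn^{5/2}\bar\pi^{3/4}\le k+cn^{-11/4}.
\]
This proves \eqref{eq:sound}.

\emph{Step 5: estimation.} Each entry of the random matrix whose mean is $\bar W$ has second moment at most $cn^3G^2=cn^{33}$. Take the median of $cn$ means of $cn^{39}$ samples each. By Chebyshev's and Hoeffding's inequalities, all entries are accurate to $n^{-3}$, except with probability $\exp(-3n)$. In that case $\|\hat W-\bar W\|\le n^{-2}$.

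Assume the estimate is accurate. If \eqref{eq:trace} holds, then $\tr W\ge3/(4\lambda)-5/n\ge2R$, so the algorithm does not fail. If \eqref{eq:sound} holds, then $e^\top We\le R\kappa(C^{1/2}e)$ for all $e$, so a returned $H$ is valid. A union bound over the stages shows that the failure probability is at most $n^{-99}+\exp(-3n)$. The probability of an invalid certificate is at most $n\exp(-n^2/2)+\exp(-3n)$. \QED

\subsubsection{Proof of Theorem \ref{thm:values}}

The algorithm keeps an iterate $x$ with gradient $g$, together with a set of candidate geometries. It stops if $g=0$. Otherwise it chooses a matrix $C_0\succeq0$ with $g^\top C_0g\ge\eps^2/4$, as described below. It then applies Lemma \ref{lem:alt} with accuracy $\eps/2$ to
\[
C=C_0+I/(2dL).
\]
On outcome (i) it moves to $x'$. On outcome (ii) it shrinks the candidate set. On outcome (iii) it repeats the call. A valid certificate satisfies $H\preceq LI$, and therefore
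\begin{equation}\label{eq:cut}
\tr(C_0H)\ge3/2 .
\end{equation}
The correctness claims below assume that all certificates are valid. The bounds on the number of certificates hold without this assumption.

\medskip
\noindent{\bf Finite dictionaries.} Initially all norms are candidates. Before each call, delete every $\theta$ with $\|g\|_{\theta,*}\le\eps$, and stop if none remains. For each remaining $\theta$, choose $p_\theta$ with $\|p_\theta\|_\theta=1$ and $\langle g,p_\theta\rangle>\eps$.

The centerpoint theorem \cite{rado} states that for any finite multiset in $\R^k$, there is a point such that every closed halfspace containing it contains at least a $1/(k+1)$ fraction of the multiset. Let $C_0$ be such a point for the matrices $p_\theta p_\theta^\top$. It lies in their convex hull, so $g^\top C_0g\ge\eps^2$ and $L\|C\|\le2K$.

Given a certificate $H$, delete all $\theta$ with $p_\theta^\top Hp_\theta\ge\tr(C_0H)$. This removes at least a $1/(d^2+1)$ fraction of the candidates, so there are at most $cd^2\omega$ certificates. By \eqref{eq:cut}, each norm deleted in this way has $\kappa(p_\theta)\ge3/2$ and is not admissible. So every admissible norm is deleted at an iterate with $\|g\|_{\theta,*}\le\eps$.

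\medskip
\noindent{\bf All matrices.} Rescale so that $L=1$. Identify a symmetric matrix $P$ isometrically with a vector $p\in\R^m$, where $m=d(d+1)/2$. Let $\Gamma$ be the linear map $p\mapsto Pg$, whose norm is at most $\|g\|$. Candidates are pairs $(p,X)$ with $X$ symmetric of order $m$. They lie in a space of dimension $k=m+m(m+1)/2$.

We use the ellipsoid method, starting from the ball of radius $2dK^2$ about the origin. Each cut through the center multiplies the volume by at most $\exp(-1/(2k+2))$ \cite{gls}. Let $(p,X)$ be the current center and $\alpha=g^\top Pg$. We apply the first of the following cases that holds.
\begin{enumerate}
\item The center lies outside the initial ball, or it violates one of the convex constraints $P\succeq I/4$ and $X\succeq pp^\top$. Cut with a hyperplane that keeps the violated convex set.
\item We have $\alpha\le\eps^2/4$. Keep the halfspace $\{(p',X'):g^\top P'g\ge\alpha\}$.
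\item Otherwise call Lemma \ref{lem:alt} with $C_0=\Gamma X\Gamma^\top/\alpha$. Here $g^\top C_0g\ge\alpha>\eps^2/4$. Since $\alpha\ge\|g\|^2/4$, we also have $\|C\|\le9dK^2$. Given a certificate $H$, put
\[
\varphi(p',X')=\tr(\Gamma X'\Gamma^\top H)-g^\top P'g,
\]
and keep the halfspace $\{\varphi\le\varphi(p,X)\}$. By \eqref{eq:cut}, $\varphi(p,X)>0$.
\end{enumerate}
We stop once the number of cuts exceeds $k(2k+2)\log(32mdK^2)$.

Suppose that some admissible $P_*$ has $g^\top P_*g>\eps^2$ at every iterate. Consider the set
\[
\mathcal T=\big\{(p',\ p'p'^\top+E):\ \|P'-\tfrac38P_*\|_F\le\tfrac18,\ \ E\succeq0,\ \ \tr E\le\tfrac18\big\}.
\]
Since $P_*\succeq I$, its elements satisfy $P_*/4\preceq P'\preceq P_*/2$. They lie in the initial ball and survive all cuts of types 1 and 2. For a cut of type 3, the validity of $H$ gives
\[
\varphi(p',p'p'^\top+E)\le g^\top P'P_*^{-1}P'g+\tfrac18\|g\|^2-g^\top P'g\le\tfrac18\|g\|^2-\tfrac12g^\top P'g\le0 .
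\]
So $\mathcal T$ lies in the final ellipsoid.

The map $(p',E)\mapsto(p',p'p'^\top+E)$ preserves volume. The allowed values of $E$ include the Frobenius ball of radius $1/(16m)$ around $I/(16m)$. Hence $\mathcal T$ has at least the volume of a $k$-dimensional ball of radius $1/(16m)$. The final ellipsoid has smaller volume, which is a contradiction. All steps consist of linear algebra in dimension $\poly(d)$. Any factor of $C$, such as its Cholesky factor, can replace $C^{1/2}$ in Algorithm 2.

\medskip
\noindent{\bf Counting queries.} By Lemma \ref{lem:alt}(i), the calls that end in a descent use at most $32\lambda^4\Delta/\eps^2$ queries in total. In both constructions there are at most $\omega n^c$ certificates, and each costs at most $n^{42}$ queries. The number of calls that do not fail is therefore at most
\[
N_0=32\lambda^4\Delta/\eps^2+\omega n^c .
\]
Each such call is preceded by at most $2n^{-42}$ failures in expectation. So failures cost at most $2N_0$ queries in expectation, and the expected number of calls is at most $2N_0$. Some certificate is invalid with probability at most $2N_0\exp(-2n)$. The choice of $n$ makes this at most $\beta$, and it also ensures the size conditions of Lemma \ref{lem:alt}. Since $\lambda^4=c\log^2n$, the theorem follows. \QED

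\subsubsection{Proof of Corollary \ref{cor:pl}}

For $j=1,2,\dots$, apply Theorem \ref{thm:values} from the last iterate of the previous run, with $\eps_j^2=2^{-j}\bar\Delta$ and $\beta_j=1/(40j^2)$. All runs succeed with probability at least $0.95$.

Values do not increase. So after a successful run $j$, the Polyak--\L ojasiewicz inequality gives $f-\inf f\le\chi\eps_j^2/2=\chi\eps_{j+1}^2$. As long as the earlier runs have succeeded, run $j$ thus starts with a gap of at most $2\chi\eps_j^2$. Its expected cost is at most $c(\chi\log^2n+\omega n^c)$.

It suffices to make $\lceil\log_2(\chi\bar\Delta/\delta)\rceil$ runs. Apply Markov's inequality, at twenty times the mean, to the total cost of those runs whose predecessors all succeeded. This proves the claim. \QED

\end{document}
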